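# eg-VSSA at High Confidence: Lower Bounds and Trade-offs Among Projections, Samples, and Failure Probability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On strongly convex programs, the extragradient variable sample-size scheme (**eg-VSSA**) attains a mean error of $\mathcal O(e^{-cK}+M^{-1/2})$ with $K$ projection steps and a sampling budget $M$. We show that neither term survives at high confidence when the noise has only a finite variance. Our lower bounds cover all predetermined sample sizes and convex averaging weights, and all predetermined steplengths up to $1/(\sqrt3L)$, where $L$ is the smoothness constant. They also cover projected stochastic approximation. For compact feasible sets and fixed problem parameters, we prove the following: (i) In strongly convex regimes, the best worst-case distance to the solution at failure probability $M^{-a}$, $a\ge1$, is $\Theta(K^{-1}+M^{-1/3})$; (ii) In convex regimes with gradients bounded by $L$ times the diameter, the optimal failure probability is determined up to constants in the exponent, outside a range of parameters where only our lower bound applies; (iii) For such problems and $a>1$, strong convexity improves the sub-optimality at failure probability $M^{-a}$ by at most logarithmic factors.

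## 1 INTRODUCTION

We study the stochastic convex program

$$\min_{x\in X}\ f(x)\triangleq\mathbb E[f(x,\xi)],\tag{Opt}$$

where $X\subset\mathbb R^n$ is compact and convex. To economize on projections, Jalilzadeh and Shanbhag (2016) analyzed an extragradient scheme that draws many samples per step. We consider a slightly larger family. For $k=1,\dots,K$, let

$$\begin{aligned}y_{k+1}&:=\Pi_X\big(x_k-\gamma_k'(\nabla f(x_k)+w_k')\big),\\ x_{k+1}&:=\Pi_X\big(x_k-\gamma_k(\nabla f(y_{k+1})+w_k)\big).\end{aligned}\tag{1}$$

Here $w'_k$ and $w_k$ are the errors of two independent batch averages, each of $N_k\ge1$ sampled gradients, and $\sum_kN_k\le M$. We call these batches the *extrapolation* and *update* samples. The output is a convex combination

$$\hat x\triangleq\sum_{t=1}^{K+1}\alpha_tx_t+\sum_{t=1}^K\alpha'_ty_{t+1}.$$

A *scheme* is a deterministic choice of $\gamma_k>0$, $\gamma'_k\ge0$, $N_k$, and the weights. This choice may depend on the budget, the problem constants, and the target accuracy. Taking $\gamma_k'=\gamma_k$ gives **eg-VSSA**. Taking $\gamma'_k=0$ gives the scheme of Shanbhag and Blanchet (2015), and projected stochastic approximation (SA) if also $N_k=1$. A scheme is *admissible* if $\gamma_k,\gamma_k'\le1/(\sqrt3L)$. This includes the steplength ranges of Lemmas 3 and 4 of Jalilzadeh and Shanbhag (2016).

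The guarantees of that paper hold in expectation under a variance bound. We ask how far they can be strengthened to guarantees for a single run under the same assumption.

Earlier work on the tails of SA falls into three groups. (i) *Light tails:* Exponential deviation bounds for sub-Gaussian noise go back at least to Nemirovski et al. (2009). (ii) *Modified schemes:* Under a variance bound, logarithmic dependence on the failure probability is obtained by truncating gradients (Nazin et al. 2019; Gorbunov, Danilova, and Gasnikov 2020) or by robustly combining independent runs (Nemirovski and Yudin 1983; Davis et al. 2021). (iii) *Unmodified schemes:* Catoni (2012) showed that Chebyshev's inequality is essentially tight for the sample mean, and our rare-event distributions follow his idea. Sadiev et al. (2023) proved a polynomial lower bound on the failure probability of unconstrained SA, and Fatkhullin, Hübler, and Lan (2025) also give polynomial lower bounds for unclipped SA. Upper bounds with polynomial tails appear in Lou, Zhu, and Wu (2022) and Eldowa and Paudice (2024). Yoon and Loizou (2026) give high-probability bounds for stochastic extragradient schemes.

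The lower bounds in the third group are the closest to ours. They do not settle our question, because on a fixed compact set each projection limits the damage done by an outlier. We will see that a well-tuned scheme can therefore have tails much lighter than polynomial. To our knowledge, the limits of this effect, and their dependence on the number of projections, have not been determined. Our contributions are as follows.

(i) *Strongly convex stochastic optimization:* In Section 2, we identify a single quantity $B$ that governs the failure probability. When $B$ is small, no scheme improves on Chebyshev's inequality by more than a constant factor. When $B$ is large, we give upper and lower bounds that match up to constants in the exponent. The rate $\Theta(K^{-1}+M^{-1/3})$ follows.

(ii) *Convex stochastic optimization:* In Section 3, we prove corresponding bounds for the sub-optimality, under a gradient bound. We also show that the $\mathcal O(1/M)$ mean sub-optimality available under strong convexity (Rakhlin, Shamir, and Sridharan 2012) degrades at high confidence to $M^{-1/2}$, up to logarithms.

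(iii) *Trade-offs:* In Section 4, we translate these bounds into projection counts.

The lower bounds use one-dimensional quadratics with i.i.d. additive noise, and the upper bounds hold in every dimension. The lower bounds concern the family (1) and do not apply to the modified schemes above.

## 2 STRONGLY CONVEX STOCHASTIC OPTIMIZATION

An *instance* consists of $X$, the sample functions, the law of $\xi$, and a starting point $x_1\in X$. We write $x^*$ for a solution.

**Assumption 1**

(a) On $X$, the function $f$ is $\eta$-strongly convex and has an $L$-Lipschitz gradient.

(b) The samples are i.i.d. For all $x\in X$, $\mathbb E[\nabla_xf(x,\xi)]=\nabla f(x)$ and $\mathbb E\|\nabla_xf(x,\xi)-\nabla f(x)\|^2\le\nu^2$.

(c) The diameter of $X$ is at most $D$.

We use three published results.

**Lemma 1**

(a) (Jalilzadeh and Shanbhag 2016, Lemma 2) If $\nabla f$ is $L$-Lipschitz and $\gamma'_k=\gamma_k=\gamma$, then for all $z\in X$,
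$$\begin{aligned}\|x_{k+1}-z\|^2\le{}&\|x_k-z\|^2-(1-3L^2\gamma^2)\|y_{k+1}-x_k\|^2\\&+2\gamma(\nabla f(y_{k+1})+w_k)^T(z-y_{k+1})+3\gamma^2(\|w_k\|^2+\|w'_k\|^2).\end{aligned}$$

(b) (Freedman 1975) Let $S$ be a sum of martingale differences bounded by $1$ in absolute value, whose conditional variances sum to at most $v$. Then $\mathbb P(S\ge u)\le e^u\big(v/(u+v)\big)^{u+v}\le(ev/u)^u$ for $u>0$.

(c) (Greenberg and Mohri 2014) If $Y$ is binomial with $N$ trials and success probability $q>1/N$, then $\mathbb P(Y\ge\mathbb EY)>1/4$.

Our lower bounds hold whenever

$$\gamma_k\le\frac1\eta,\qquad\gamma'_k\le\frac2{3\eta},\qquad\sum_k\gamma_k\le\Gamma.\tag{2}$$

An admissible scheme with at most $K$ steps satisfies (2) with $\Gamma=K/L$. For a target distance $\varepsilon D$, define

$$p\triangleq\frac{\nu^2}{\eta^2\varepsilon^2D^2M},\qquad B\triangleq\varepsilon\min\Big\{\eta\Gamma,\ \frac1p\Big\}.\tag{3}$$

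Up to a constant, $p$ is the failure probability given by Chebyshev's inequality. The quantity $B$ plays the role of the number of outliers that a scheme can absorb.

In the proofs of this section we rescale so that $\eta=D=1$. This replaces $\gamma_k,\gamma_k',\Gamma,L,\nu$ by $\eta\gamma_k,\eta\gamma'_k,\eta\Gamma,L/\eta,\nu/(\eta D)$. The hard instances are

$$X=[0,1],\qquad f(x,\xi)=\tfrac12x^2+\xi x,\qquad x_1=1,\qquad x^*=0,\tag{4}$$

and only the law of $\xi$ will depend on the scheme. Let $z_t\triangleq\min\{x_t,y_{t+1}\}$ for $t\le K$ and $z_{K+1}\triangleq x_{K+1}$. Give index $t$ the *weight* $\alpha_t+\alpha_t'$, where $\alpha'_{K+1}=0$. Then $\hat x$ is at least the weighted average of the nonnegative numbers $z_t$.

We begin by decomposing an arbitrary scheme. Fix $b\triangleq1/250$ and a threshold $\bar N\ge1$.

- The *mass* of a set of steps is the sum of their $\gamma_k$.
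- Step $k$ is *precise* if $N_k\ge\bar N\gamma_k$, and *rough* otherwise.
- An update sample $i$ of step $k$ has *leverage* $s_i\triangleq\gamma_k/N_k$.
- The *window* $W_t$ is the shortest interval of steps $\{u,\dots,t-1\}$ with mass at least $1/4$. If there is none, $W_t\triangleq\{1,\dots,t-1\}$.
- Index $t$ is *covered* if the precise steps in $W_t$ have mass at least $5b$.

Without its first step, $W_t$ has mass less than $1/4$. In particular, $W_t$ has mass at most $5/4$.

**Lemma 2** Suppose (2) holds. There are $J\le\min\{\Gamma,M/\bar N\}/b$ disjoint sets of precise steps, called *blocks*, each with mass in $[b,1]$, such that the window of every covered index contains a block.

*Proof.* Make each precise step with $\gamma_k\ge b$ a block. Scan the other precise steps in order, and close a group as soon as its mass reaches $b$. Each closed group is a block of mass less than $2b$. A final unclosed group, of mass less than $b$, is discarded.

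Let $t$ be covered, and suppose $W_t$ contains no precise step with $\gamma_k\ge b$. Since $W_t$ is an interval, at most two groups meet it without lying in it. These groups and the discarded one have total mass less than $5b$, so some block lies in $W_t$.

Finally, the precise steps have total mass at most $\Gamma$ and at most $\sum_kN_k/\bar N\le M/\bar N$. This bounds $J$. ∎

Assign each covered index to one block in its window. Let $A_j$ be the total weight assigned to block $j$, and let $M_j$ be the number of update samples in that block. Then

$$\sum_jM_j\le M,\qquad\sum_{i\in\text{block }j}s_i\ge b,\qquad s_i\le1/\bar N\ \text{ for all samples in blocks}.\tag{5}$$

The next lemma shows that a scheme fails with constant probability if it puts much weight on uncovered indices.

**Lemma 3** Suppose (2) holds, $0<d\le1$, and $\bar N=\nu^2/d^2>1$. If the uncovered indices have total weight at least $1/2$, then some law with mean zero and variance $\nu^2$ gives $\mathbb P(\hat x>d/12000)\ge1/128$ in (4).

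*Proof.* Let $\xi=R-d$, where $R=d(\bar N+1)$ with probability $1/(\bar N+1)$ and $R=0$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=d^2\bar N=\nu^2$. Write $w_k=R_k-d$, so that $R_k\ge0$ and $\mathbb ER_k=d$.

Since $w_k'\ge-d$, we have $y_{k+1}\le(1-\gamma_k')x_k+\gamma'_kd$. With $\theta_k\triangleq\gamma_k(1-\gamma'_k)\in[\gamma_k/3,1]$, it follows that

$$x_{k+1}\ge\min\{1,\ (1-\theta_k)x_k+\theta_kd-\gamma_kR_k\}.$$

Hence $u_k\triangleq\max\{d-x_k,0\}\in[0,d]$ satisfies $u_{k+1}\le(1-\theta_k)u_k+\gamma_kR_k$. Either $W_t$ has mass at least $1/4$, or it starts at step 1, where $u_1=0$. In both cases,

$$u_t\le de^{-1/12}+\sum_{k\in W_t}\gamma_kR_k.\tag{6}$$

Fix an uncovered index $t$. The following three events depend on disjoint sets of samples.

1. All update samples in the rough steps of $W_t$ have $R=0$. There are at most $5\bar N/4$ such samples, so this has probability at least $(1+1/\bar N)^{-5\bar N/4}\ge e^{-5/4}>1/4$.
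2. The precise steps contribute at most $d/25$ to the sum in (6). Their mean contribution is less than $5bd=d/50$, so this has probability at least $1/2$.
3. We have $w_t'\le0$ (no condition if $t=K+1$). This says that the number of extrapolation samples with $R=0$ is at least its mean. It has probability at least $1/4$, by Lemma 1(c) if $N_t\ge2$ and directly if $N_t=1$.

On the intersection, $x_t\ge d(1-e^{-1/12}-1/25)\ge d/30$ and $z_t\ge x_t/3$. Thus $\mathbb P(z_t\ge d/90)\ge1/32$.

Let $Y\in[0,1]$ be the total weight of the indices with $z_t\ge d/90$. Then $\mathbb EY\ge1/64$, so $\mathbb P(Y>1/128)\ge1/128$. On this event, $\hat x>d/11520$. ∎

Covered indices are instead vulnerable to outliers.

**Lemma 4** Suppose (2) holds, $X=[0,1]$, $x_1=1$, and the sampled gradients have the form $x+\delta-\zeta$ with $\zeta\ge0$ and $0\le\delta\le1/10$. Say that an update sample $i$ *resets* if $s_i\zeta_i\ge3$. If a sample in $W_t$ resets, or if $W_t$ has mass less than $1/4$, then $z_t\ge1/10$.

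*Proof.* Every sampled gradient is at most $1.1$. A reset at step $k$ therefore gives $x_{k+1}=1$, and any step $l$ lowers the iterate by at most $1.1\gamma_l$. In both cases, $x_t\ge1-1.1/4=0.725$. If $t\le K$, then also $y_{t+1}\ge(1-\gamma_t')x_t-\gamma'_t\delta\ge0.725/3-1/15>1/10$. ∎

**Theorem 1 (Lower bound for every scheme)** There are absolute constants $c\in(0,1/2)$ and $C\ge1$ with the following property. Suppose a scheme satisfies (2), $\varepsilon\le c\min\{1,\nu/(\eta D)\}$, and $p\le1$. Let $\bar B\triangleq\max\{1,B\}$. Each of the following holds for some one-dimensional instance that satisfies Assumption 1 for every $L\ge\eta$.

(i) If $B\le c$, then $\ \mathbb P(\|\hat x-x^*\|>\varepsilon D)\ge cp$.

(ii) For any value of $B$, $\ \mathbb P(\|\hat x-x^*\|>\varepsilon D)\ge(c\,\varepsilon p\bar B)^{C\bar B}$.

*Proof.* Let $d\triangleq12000\varepsilon$ and $\bar N\triangleq\nu^2/d^2=pM/12000^2$. For small $c$, we have $d\le1/5$ and $1<\bar N\le M$. Note that $\varepsilon p\bar B\le1$.

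If the uncovered indices have weight at least $1/2$, Lemma 3 proves both claims. We may therefore assume $\sum_jA_j\ge1/2$. By Lemma 2,

$$J\le\frac{12000^2}{b}\cdot\frac B\varepsilon.\tag{7}$$

**(i)** For small $c$, (7) gives $J\le1/(16d)$. Keep only the blocks with $A_j\ge1/(4J)$. Their total weight is at least $1/4$, and each has $A_j\ge4d$.

Define the *influence* of an update sample $i$ in a kept block $j$ as $I_i\triangleq A_js_i$. There are at most $M$ influences. By (5), each is at most $1/\bar N$ and their sum is at least $b/4$. Order them so that $I_1\ge I_2\ge\cdots$. Those of rank at most $b\bar N/8$ sum to at most $b/8$. Since $\sum_{m\le M}(mM)^{-1/2}<2$, there is a rank $m$ with

$$m>\frac{b\bar N}8\qquad\text{and}\qquad I_m\ge\frac b{16\sqrt{mM}}.$$

Set $Z\triangleq128d\sqrt{mM}/b$, $\pi\triangleq\nu^2/Z^2$, and $\delta\triangleq\pi Z$. Using $m>b\bar N/8$ and $M\ge\bar N$, we obtain

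$$2M\pi=\frac{2b^2\bar N}{128^2m}\le\frac12,\qquad\delta=\frac{db\bar N}{128\sqrt{mM}}\le\frac d2,\qquad I_mZ\ge8d.$$

Let $\xi=\delta-\zeta$, where $\zeta=Z$ with probability $\pi$ and $\zeta=0$ otherwise. This law has mean zero and variance at most $\nu^2$.

The run uses at most $2M$ samples. Consider the event that exactly one of them has $\zeta\ne0$, and that this is an update sample of rank $i\le m$. Its probability is at least

$$m\pi(1-\pi)^{2M}\ge\frac{m\pi}2=\frac{b^2\bar N}{2\cdot128^2M},$$

which is an absolute constant times $p$.

On this event, $w'_l=\delta$ for all $l$, so $y_{l+1}\le x_l$. Suppose sample $i$ belongs to step $k$ of block $j$. Then

$$x_{k+1}+\delta\ge\min\{1,s_iZ\},\qquad x_{l+1}+\delta\ge(1-\gamma_l)(x_l+\delta)\quad\text{for }l>k.$$

Let $t$ be assigned to block $j$. The steps strictly between $k$ and $t$ have mass less than $1/4$, and $y_{t+1}+\delta\ge(x_t+\delta)/3$ if $t\le K$. Hence $z_t+\delta\ge\frac14\min\{1,s_iZ\}$. Summing over these indices gives

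$$\hat x\ge\tfrac14\min\{A_j,I_iZ\}-\delta\ge d/2>\varepsilon.$$

**(ii)** Let $\xi=d/2-\zeta$, where $\zeta\in\{0\}\cup[d\bar N,\infty)$ and

$$\mathbb P(\zeta\ge ud\bar N)=\frac1{3\bar Nu^3}\qquad\text{for }u\ge1.$$

Then $\mathbb E\zeta=d/2$ and $\mathbb E\zeta^2=d^2\bar N=\nu^2$. Thus Assumption 1(b) holds and Lemma 4 applies.

Fix a block $j$. By (5), $M_j\ge b\bar N$, and the samples of the block with $s_i\ge b/(2M_j)$ have total leverage at least $b/2$. There are consequently at least $b\bar N/2$ of them. Each resets if $\zeta_i\ge6M_j/b$, which has probability

$$\pi_j\triangleq\frac1{3\bar N}\Big(\frac{bd\bar N}{6M_j}\Big)^3.$$

So block $j$ contains a reset with probability at least

$$1-e^{-b\bar N\pi_j/2}\ge\frac{b\bar N\pi_j}4\ge\Big(\frac{b^2d\bar N}{6M_j}\Big)^3.$$

Select the $m\triangleq\lceil40\varepsilon J\rceil\le J$ blocks of largest weight. Their total weight is at least $m/(2J)\ge20\varepsilon$. If each of them contains a reset, Lemma 4 gives $\hat x\ge2\varepsilon$.

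The blocks are disjoint, so these events are independent. The arithmetic-geometric mean inequality and $\sum_jM_j\le M$ now give

$$\mathbb P(\hat x>\varepsilon)\ge\Big(\frac{b^2d\bar Nm}{6M}\Big)^{3m}\ge(c_1\varepsilon pm)^{3m}$$

for every sufficiently small absolute constant $c_1$.

By (7), $m\le C_1\bar B$ for an absolute constant $C_1\ge1$. Take $c_1\le1/(eC_1)$. Then $u\mapsto(c_1\varepsilon pu)^{3u}$ decreases on $(0,C_1\bar B]$, so the probability is at least $(c_1\varepsilon p\bar B)^{3C_1\bar B}$. ∎

We next show that **eg-VSSA** matches these bounds. Let $\mathcal F_k$ be generated by the samples drawn before step $k$.

**Lemma 5** Suppose Assumption 1 holds and $\gamma_k'=\gamma_k=\gamma\le1/(3L)$. Let $y^\circ,x^\circ$ be the result of step $k$ from $x_k$ without noise. Then

$$\|y_{k+1}-y^\circ\|\le\gamma\|w_k'\|,\qquad\|x_{k+1}-x^\circ\|\le\gamma\|w_k\|+\tfrac\gamma3\|w_k'\|,\tag{8}$$

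$$\mathbb E\big[\|x_{k+1}-x^*\|^2\mid\mathcal F_k\big]\le(1-\gamma\eta)\|x_k-x^*\|^2+6\gamma^2\nu^2/N_k.\tag{9}$$

Inequality (8) does not require strong convexity.

*Proof.* The bounds in (8) follow from the nonexpansiveness of $\Pi_X$ and from $\gamma L\le1/3$.

Inequality (9) is a conditional form of Lemma 3 of Jalilzadeh and Shanbhag (2016). Apply Lemma 1(a) with $z=x^*$, and use

$$\nabla f(y_{k+1})^T(x^*-y_{k+1})\le-\eta\|y_{k+1}-x^*\|^2\le-\tfrac\eta2\|x_k-x^*\|^2+\eta\|y_{k+1}-x_k\|^2.$$

The coefficient of $\|y_{k+1}-x_k\|^2$ becomes $-1+3L^2\gamma^2+2\gamma\eta\le0$. The term linear in $w_k$ has conditional mean zero. ∎

**Theorem 2 (Matching upper bound)** Suppose Assumption 1 holds and $K\le M$. Define $p$ and $B$ by (3) with $\Gamma=K/L$, and suppose $B\ge1600$. Run **eg-VSSA** with $N_k=N\triangleq\lfloor M/K\rfloor$ and $\gamma_k=\gamma\triangleq B/(200\varepsilon\eta K)$, and output $\hat x=\frac1K\sum_{k=1}^Kx_k$. This scheme is admissible, and

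$$\mathbb P(\|\hat x-x^*\|>\varepsilon D)\le(Bp/2)^{B/1600}.$$

*Proof.* We have $\gamma\le1/(200L)$ and $N\ge M/(2K)$. Let $H\triangleq\gamma K=B/(200\varepsilon)$, so that $Hp\le1/200$. Define

$$\mu^2\triangleq6\gamma\nu^2/N\le12H\varepsilon^2p\le\varepsilon^2/16,\qquad U_k\triangleq\sqrt{\|x_k-x^*\|^2+\mu^2}\in[\mu,1+\mu].$$

By (9), $\mathbb E[U_{k+1}^2\mid\mathcal F_k]\le(1-\gamma)U_k^2+2\gamma\mu^2$. Concavity of the square root then gives

$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-\tfrac\gamma2U_k+\gamma\mu.$$

Let $S\triangleq\sum_{k=1}^K\big(U_{k+1}-\mathbb E[U_{k+1}\mid\mathcal F_k]\big)$. Summing the last inequality, we obtain

$$\|\hat x-x^*\|\le\frac1K\sum_{k=1}^KU_k\le\frac{2(1+S)}H+2\mu\le\frac{3\varepsilon}4+\frac{2S}H.$$

Failure therefore requires $S>u\triangleq\varepsilon H/8=B/1600$.

The terms of $S$ are bounded by $1$ in absolute value. Since $U_{k+1}$ is a 1-Lipschitz function of $x_{k+1}$, (8) bounds each conditional variance by $(4/3)^2\gamma^2\nu^2/N\le2\gamma^2\nu^2/N$. The variances sum to at most $v\triangleq4H^2\varepsilon^2p=B^2p/10^4$. Since $ev/u\le Bp/2$, Lemma 1(b) completes the proof. ∎

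**Remark 1** Geometric sample sizes, as proposed by Shanbhag and Blanchet (2015), match Theorem 1(i). Suppose $K\le M/2$. Take $\gamma=1/(3L)$, $q=1-\gamma\eta$, and $N_k=\lceil\frac M2(1-\sqrt q)q^{(K-k)/2}\rceil$, so that $\sum_kN_k\le M$. By (9) and $1-\sqrt q\ge\gamma\eta/2$,

$$\mathbb E\|x_{K+1}-x^*\|^2\le q^KD^2+\frac{48\nu^2}{\eta^2M}.$$

The failure probability is therefore at most $49p$ once $K\ge3(L/\eta)\log(\eta^2D^2M/\nu^2)$.

**Corollary 1 (The cube-root rate)** Fix $\eta\le L$, $D$, $\nu>0$, and $a\ge1$, and define

$$\rho\triangleq\frac{LD}{\eta K}+\Big(\frac{\nu^2D}{\eta^2M}\Big)^{1/3}.$$

There is an absolute constant $c'>0$ such that the following hold for all sufficiently large $K\le M$.

(i) Every admissible scheme with at most $K$ steps has an instance on which $\mathbb P(\|\hat x-x^*\|>c'\rho)>1/M$.

(ii) Some admissible **eg-VSSA** scheme with $K$ steps satisfies $\mathbb P(\|\hat x-x^*\|>5000a\rho)\le M^{-a}$ on every instance.

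*Proof.* After rescaling, let $\varepsilon=\lambda\rho$ for a constant $\lambda$. Then $B=\min\{\varepsilon K/L,\ \varepsilon^3M/\nu^2\}$, and hence

$$\min\{\lambda,\lambda^3\}\le B\le\max\{2\lambda,8\lambda^3\},\qquad p\le\lambda^{-2}(\nu^2/M)^{1/3}.$$

Also, $\varepsilon\to0$ as $K,M\to\infty$. For small $\lambda$, Theorem 1(i) gives a failure probability of at least $c\nu^2/(\varepsilon^2M)$, which eventually exceeds $1/M$. For $\lambda=5000a$, we have $Bp=\mathcal O(M^{-1/3})$, so Theorem 2 gives a failure probability of $\mathcal O(M^{-5000a/4800})$. ∎

## 3 CONVEX STOCHASTIC OPTIMIZATION

We now measure sub-optimality and replace Assumption 1(a) by the following.

**Assumption 1(a′)** On $X$, the function $f$ is convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f(x)\|\le LD$.

For a target sub-optimality $\tau$, define

$$p_\tau\triangleq\frac{\nu^2D^2}{\tau^2M},\qquad B_\tau\triangleq\min\Big\{\frac{\tau K}{LD^2},\ \frac1{p_\tau}\Big\}.$$

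**Theorem 3 (Convex programs)** Consider the instances that satisfy Assumption 1(a′,b,c).

(i) Suppose $K\le M$ and $B_\tau\ge200$. Run **eg-VSSA** with $N_k=\lfloor M/K\rfloor$ and $\gamma_k=B_\tau D^2/(100\tau K)$, and output $\bar y_K=\frac1K\sum_{k=1}^Ky_{k+1}$. This scheme is admissible, and on every instance
$$\mathbb P(f(\bar y_K)-f(x^*)>\tau)\le(B_\tau p_\tau/2)^{B_\tau/200}.$$

(ii) There are absolute constants $c'',C''>0$ with the following property. Suppose $\tau\le c''\min\{LD^2,\nu D\}$ and $p_\tau\le1$, and let $\bar B_\tau\triangleq\max\{1,B_\tau\}$. Then every admissible scheme with at most $K$ steps has an instance on which
$$\mathbb P(f(\hat x)-f(x^*)>\tau)\ge(c''\bar B_\tau p_\tau)^{C''\bar B_\tau}.$$

*Proof.* (i) Rescale so that $D=1$. Write $N$ and $\gamma$ for the common sample size and steplength, and let $H\triangleq\gamma K=B_\tau/(100\tau)$. Then $\gamma\le1/(100L)$ and $K\gamma^2\nu^2/N\le2H^2\tau^2p_\tau$. Define

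$$V_k\triangleq\|x_{k+1}-x^*\|^2+2\gamma\big(f(y_{k+1})-f(x^*)\big).$$

Since $f$ is $L$-Lipschitz, $V_k\in[0,2]$. Lemma 1(a) and convexity give

$$\mathbb E[V_k\mid\mathcal F_k]\le\|x_k-x^*\|^2+6\gamma^2\nu^2/N.$$

Let $S\triangleq\frac12\sum_{k=1}^K(V_k-\mathbb E[V_k\mid\mathcal F_k])$. Summing and using convexity again,

$$f(\bar y_K)-f(x^*)\le\frac{1+2S}{2H}+6H\tau^2p_\tau\le\frac\tau2+\frac SH.$$

Failure therefore requires $S>u\triangleq B_\tau/200$.

By (8), $V_k$ differs from its noise-free value by at most $2\gamma\|w_k\|+\frac43\gamma\|w'_k\|$. Each term of $S$ thus has conditional variance at most $3\gamma^2\nu^2/N$. The variances sum to at most $v\triangleq6B_\tau^2p_\tau/10^4$. Since $ev/u\le B_\tau p_\tau/2$, Lemma 1(b) gives the claim.

(ii) Let $c$ be the constant of Theorem 1. Apply that theorem with $\varepsilon=c$, $\eta=2\tau/(c^2D^2)$, and $\Gamma=K/L$. If $c''\le c^2/2$, then $\eta\le L$ and $\eta D\le\nu$. Moreover,

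$$p=c^2p_\tau/4\le1,\qquad\bar B_\tau\le\bar B\le4\bar B_\tau/c.$$

The hypotheses of Theorem 1 therefore hold. Its instance has $f(x)=\eta x^2/2$ on $[0,D]$ and satisfies Assumption 1(a′). On this instance, $\hat x>cD$ implies $f(\hat x)-f(x^*)>\tau$. The claim follows from Theorem 1(ii). ∎

**Remark 2** The gradient bound cannot be dropped from part (i). Suppose $M=NK$, and let $f(x)=gx$ on $[0,D]$ with $g=2\tau K/D$. Let the sampled gradient be $g+\mathbb E\zeta-\zeta$, where $\zeta=3Ng$ with probability $\nu^2/(3Ng)^2$ and $\zeta=0$ otherwise. Then $\mathbb E\zeta\le g$ and $\gamma g\ge D$. A single nonzero $\zeta$ among the extrapolation samples sends some $y_{k+1}$ to $D$, which causes an error of at least $2\tau$. This happens with probability at least $p_\tau/72$.

We next show that, at high confidence, strong convexity does little for the sub-optimality.

**Theorem 4 (Sub-optimality under strong convexity)** Fix $\eta,D,\nu>0$ and $L\ge2\eta$. There is $c_0=c_0(\eta,D,\nu)>0$ with the following property. For $M\ge3$, every scheme with at most $K$ steps that satisfies (2) has an instance, satisfying both Assumption 1 and Assumption 1(a′), on which

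$$\mathbb P\left(f(\hat x)-f(x^*)>c_0\Big(\frac1K+\frac1{\sqrt{M\log M}}\Big)\right)\ge\frac{c_0}{M\log M}.$$

*Proof.* Rescale so that $\eta=D=1$. Let $X=[0,1]$, $x_1=1$, and

$$f(x,\zeta)=\tfrac12x^2+\big(\tfrac1{20}+\mathbb E\zeta-\zeta\big)x.$$

Here $\zeta\in\{0\}\cup[1,6M/b]$, with $\mathbb P(\zeta\ge u)=c_1/(u^2\log M)$ for $1\le u\le6M/b$ and $c_1\triangleq\min\{\nu^2/18,1/40\}$. Integration gives $\mathbb E\zeta\le1/20$ and $\mathbb E\zeta^2\le\nu^2$, so Lemma 4 applies. Also, $f(\hat x)-f(x^*)\ge\hat x/20$.

It suffices to bound $\mathbb P(\hat x>\varepsilon)$ from below for $\varepsilon\triangleq c_3(1/K+1/\sqrt{M\log M})$, where $c_3\le b/40$ is chosen later.

Apply Lemma 2 with $\bar N=1$, so that every step is precise and $J\le K/b$. An uncovered index now has a window of mass less than $1/4$, so $z_t\ge1/10$ by Lemma 4. If such indices have weight at least $1/2$, then $\hat x\ge1/20>\varepsilon$ surely. We may therefore assume $\sum_jA_j\ge1/2$.

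In block $j$, each sample with $s_i\ge b/(2M_j)$ resets with probability $c_1s_i^2/(9\log M)$. These samples have total leverage in $[b/2,1]$, so $b^2/(4M_j)\le\sum s_i^2\le1$ over them. Hence block $j$ contains a reset with probability at least $c_2/(M_j\log M)$, where $c_2\triangleq c_1b^2/72$.

If some $A_j>10\varepsilon$, a reset in that block gives $\hat x>\varepsilon$. This has probability at least $c_2/(M\log M)$, as required.

Otherwise, $1/2\le10\varepsilon J\le10\varepsilon K/b$. This gives $c_3/K\le\varepsilon/2$, and therefore $\varepsilon\le2c_3/\sqrt{M\log M}$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$\mathbb E\hat x\ge\frac{c_2}{10\log M}\sum_j\frac{A_j}{M_j}\ge\frac{c_2}{10\log M}\cdot\frac{(\sum_jA_j)^2}{\sum_jA_jM_j}\ge\frac{c_2}{400\,\varepsilon M\log M}\ge\frac{c_2\,\varepsilon}{1600c_3^2}.$$

Choose $c_3$ so that the last expression is at least $2\varepsilon$. Since $\hat x\le1$, we conclude that $\mathbb P(\hat x>\varepsilon)\ge\varepsilon\ge c_3/(M\log M)$. ∎

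## 4 INSIGHTS AND TRADE-OFFS

Throughout this section, $K\le M$ and the schemes are admissible. Let $P^*$ be the smallest worst-case failure probability over such schemes.

**(i) The failure exponent:** Suppose the hypotheses of Theorem 1 hold and $B\ge1600$. Since $Bp\le\varepsilon\le c$, we have $c\varepsilon pB\ge(Bp)^3$. Theorems 1 and 2 therefore give

$$\log\frac1{P^*}=\Theta\Big(B\log\frac1{Bp}\Big),\qquad B=\min\Big\{\frac{\varepsilon\eta K}L,\ \frac{\varepsilon^3\eta^2D^2M}{\nu^2}\Big\}.$$

Constant sample sizes attain this order. Increasing sample sizes cannot improve it.

**(ii) The source of the cube root:** Projection can only clip outliers whose leverage is large enough to carry the iterate across $X$. Large leverage also makes the iterates fluctuate, and at the boundary these fluctuations do not cancel under averaging. In rescaled units, Lemma 3 leaves room for only $\mathcal O(\varepsilon^2M/\nu^2)$ blocks. Resetting an $\mathcal O(\varepsilon)$ fraction of them spoils the output. A scheme can thus absorb an outlier only if $\varepsilon^3M/\nu^2$ exceeds a constant.

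**(iii) The limit of linear convergence:** Remark 1 reaches a mean distance of $\mathcal O(M^{-1/2})$ in $\mathcal O(\log M)$ steps. By Corollary 1, any scheme with that many steps can guarantee no better than order $1/\log M$ at failure probability $1/M$. The best guarantee at that confidence is of order $M^{-1/3}$, and order $M^{1/3}$ steps are necessary and sufficient for it.

**(iv) Convex programs:** Let $\tau=t\nu D/\sqrt M$, with $t$ above an absolute constant and $\tau$ in the range of Theorem 3(ii). The choice $K=\lceil LD\sqrt M/\nu\rceil$ suffices for the canonical mean error (cf. Dekel et al. 2012). For this $K$, Theorem 3 gives $P^*=\exp(-\Theta(t\log t))$. The Gaussian-type tail $\exp(-\Theta(t^2))$ is attainable exactly when $K$ is at least of order $tLD\sqrt M/\nu$.

Table 1 summarizes the rates. The upper bounds in its last two rows follow from Theorem 3(i) by choosing $\tau$ so that $B_\tau\ge200a\log_2M$. The lower bounds in those rows follow from Theorem 4.

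Table 1: Best worst-case error at failure probability $M^{-a}$, for fixed $a>1$ and fixed problem parameters.

| Problem class | Criterion | Error |
|---|---|---|
| Assumption 1 | $\lVert\hat x-x^*\rVert$ | $\Theta(K^{-1}+M^{-1/3})$ |
| Assumptions 1 and 1(a′), $L\ge2\eta$ | $f(\hat x)-f(x^*)$ | $K^{-1}+M^{-1/2}$, up to factors of $\log M$ |
| Assumption 1(a′,b,c) | $f(\hat x)-f(x^*)$ | $K^{-1}+M^{-1/2}$, up to factors of $\log M$ |

## 5 CONCLUDING REMARKS

Under a variance bound alone, the linear rate of **eg-VSSA** in $K$ and its canonical rate in $M$ do not extend to polynomially small failure probabilities. For strongly convex programs they become $1/K$ and $M^{-1/3}$, and no predetermined choice of admissible steplengths, sample sizes, or convex weights does better.

These are worst-case statements. The noise law depends on the scheme and the budget, and the solution of each hard instance lies on the boundary of $X$. We have not optimized the constants. It remains open whether the cube-root rate persists for interior solutions of nonquadratic problems, under higher moment bounds, or for accelerated schemes.
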